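# A Lower Bound on the Normalized Mean Shift for Data of Non-Integer Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Comaniciu, Ramesh and Meer select the local scale of the data by maximizing the length of the mean shift vector divided by the bandwidth. For normal data this response has one peak and dies out at fine scales. We prove that it cannot die out when the local dimension $s$ of the data is not an integer. For the normal kernel, in the large sample limit, and for any distribution on $\mathbb R^d$, its upper limit $\omega$ at vanishing bandwidth satisfies $\omega^2\ge c_d\operatorname{dist}(s,\mathbb Z)$ at almost every data point. As $s$ approaches an integer $k$ with $d$ fixed, the bound becomes $(1-o(1))(k-s)$ from below and $(\ln 2-o(1))(s-k)$ from above. Examples show that neither $1$ nor $\ln2$ can be replaced by a larger constant valid for all $d$. For data that approach a spherical normal of scale $\sigma$ while keeping a small dimension deficit $\Delta$, the rule without a minimum bandwidth must fail within a distance of order $\sigma\sqrt\Delta$ from the mean, and this order is attained.

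## 1 Motivation for a Fine Scale Analysis

The semiparametric rule of [3] gives each data point the bandwidth at which the normalized mean shift is longest. It is justified by a theorem about normal densities. To extend that theorem to other data, one must show that the peak of interest is higher than the response at arbitrarily small bandwidths. We ask how small this fine scale response can be.

We first recall the rule, and then review what is known about the same quantity in geometric measure theory.

### 1.1 Scale Selection for Normal Data

Let $\mu$ be a probability measure on $\mathbb R^d$. For a bandwidth $h$ we put $t=h^2$, $K_t(y)=e^{-|y|^2/2t}$ and $Z_t=\mu*K_t$. The data seen from $y$ have the law $\pi_t(y)=K_t(y-\cdot)\mu/Z_t(y)$. The large sample mean shift and its normalized length are

$$M_t(y)=\int(z-y)\,\pi_t(y)(dz)=t\nabla\ln Z_t(y),\qquad a_t(y)=\frac{|M_t(y)|}{\sqrt t}.$$

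For $\mu=N(0,\sigma^2I)$,

$$a_{h^2}(x)=\frac{h|x|}{\sigma^2+h^2}.\tag{1}$$

If $x\neq0$, the maximum is at $h=\sigma$ and has height $|x|/2\sigma$. This is Theorem 1 of [3]. It was extended to anisotropic normals in [2]. Small bandwidth asymptotics near lower dimensional supports, boundaries and corners are studied in [1].

### 1.2 Local Centers of Mass and Dimension

Measures whose local centers of mass are not displaced were studied by Mattila and Preiss [9]. Building on Ruiz de Villa and Tolsa [16], Mayboroda and Volberg [11] showed that finiteness of a related square function forces the dimension to be an integer. Villa [17] completed a characterization of rectifiability by the center of mass. These results, like Preiss's theorem [15] and the recent Gaussian approach to it [14], assume positivity and finiteness of densities formed from $\mu(B(x,r))/r^s$. Such assumptions fail for many distributions of dimension $s$. For doubling weights on all of $\mathbb R^d$, the quantity $a_t$ itself appears in [4].

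Quadratic relations between a distortion and a dimension are known in other settings. Mattila and Vuorinen [10] bound the dimension of a set that is close to a plane at every scale. Second order coefficients, expressed by asymptotic variances, were found by McMullen [12] for Julia sets and limit sets, and by Ivrii [7] for quasicircles.

Our result is of this second order type. It needs no assumption of density, doubling or flatness, and it identifies the best coefficient, independent of $d$, on each side of an integer. We know of no earlier bound of this kind for the mean shift or the local center of mass.

## 2 The Lower Bound

### 2.1 Definitions and Statement

The *fine scale response* and the lower and upper *local dimensions* at $x$ are

$$\omega(x)=\limsup_{t\to0}a_t(x),\qquad s_-(x)=\liminf_{r\to0}\frac{\ln\mu(B(x,r))}{\ln r},\qquad s_+(x)=\limsup_{r\to0}\frac{\ln\mu(B(x,r))}{\ln r}.$$

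**Theorem 1** *For every $d$ and $\delta>0$ there is $\omega_0>0$ with the following property. For every probability measure $\mu$ on $\mathbb R^d$ and $\mu$-almost every $x$ with $\omega(x)<\omega_0$, there is $k\in\{0,\dots,d\}$ such that*

$$k-(1+\delta)\,\omega(x)^2\le s_-(x)\le s_+(x)\le k+\Big(\frac1{\ln2}+\delta\Big)\omega(x)^2 .$$

*If $k=0$, then $s_+(x)=0$.*

Separating the cases $\omega(x)<\omega_0$ and $\omega(x)\ge\omega_0$ gives the lower bound.

**Corollary 1** *Let $s$ be either $s_-(x)$ or $s_+(x)$. There is $c_d>0$ such that, for every $\mu$ and $\mu$-almost every $x$,*

$$\omega(x)^2\ge c_d\operatorname{dist}(s,\mathbb Z).$$

*If $k$ is an integer and $|s-k|$ is below a threshold depending only on $d$ and $\delta$, then $\omega(x)^2\ge(1-\delta)(k-s)$ for $s\le k$, and $\omega(x)^2\ge(\ln2-\delta)(s-k)$ for $s\ge k$.*

The proof has three steps. A small response makes the data nearly flat. The dimension is then an average of an explicit function of $\nabla M_t$. Finally, this average is computed to second order.

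Balls are closed, and matrices and tensors carry the Frobenius norm. The constants $c,C$ depend only on $d$ unless we say otherwise. We write $\gamma_t$ for the $N(0,tI)$ density, $f_t=f*\gamma_t$ for a function $f$, and

$$A_t=I+\nabla M_t=t^{-1}\operatorname{Cov}\pi_t,\qquad D_t=d-|\nabla M_t|^2.$$

### 2.2 A Small Response Forces Flatness

Put $w(y)=(1+|y|)^{-d-2}$. Let $\mathcal M$ be the set of measures $\nu$ with $\int w\,d\nu=1$, with a metric inducing weak convergence of the probability measures $w\nu$. Define

$$W_\nu(x,r)=\int w\Big(\frac{z-x}r\Big)\,d\nu(z).$$

Let $\nu_{x,r}\in\mathcal M$ be the image of $\nu$ under $z\mapsto(z-x)/r$, divided by $W_\nu(x,r)$. This operation is jointly continuous. So are $Z_t(y)$, $M_t(y)$ and their derivatives, as functions of $(\nu,t,y)$. We denote by $\operatorname{Tan}(x)$ the set of limit points of $\mu_{x,r}$ as $r\to0$.

Let $\mathcal F_k\subset\mathcal M$ be the compact set of uniform measures on $k$-dimensional linear subspaces. We fix $\eta=\eta(d)$ small enough for the Appendix. In particular, $\operatorname{dist}(\nu,\mathcal F_k)\le\eta$ implies

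$$\nu(B(0,1))\ge c,\qquad W_\nu(0,2)\le2^{d+1}.\tag{2}$$

Let $\mathcal C_k(\lambda)$ consist of the $\nu\in\mathcal M$ with $0\in\operatorname{spt}\nu$ such that

$$\operatorname{dist}(\nu_{y,r},\mathcal F_k)\le\eta\quad\text{and}\quad a_{r^2}(y)\le\lambda\qquad\text{for all }y\in\operatorname{spt}\nu,\ r>0.$$

**Proposition 1** *There is $\omega_1(d)>0$ such that, for every $\mu$ and almost every $x$ with $\omega(x)<\omega_1$, some $k$ satisfies $\operatorname{dist}(\mu_{x,r},\mathcal F_k)\le\eta$ for all small $r$. The measures $\mu_{x,r}$ are then relatively compact as $r\to0$, and $\operatorname{Tan}(x)\subset\mathcal C_k(\omega(x))$.*

The proof is in Appendix A.

We will often use the following consequence of (2). For $t\le1$ we have $Z_t(y)\ge ce^{-(1+|y|)^2/2t}$, and hence

$$\pi_t(y)(dz)\le Ce^{-|z|^2/4}\,\nu(dz)\qquad\text{on }|z|\ge4(1+|y|).\tag{3}$$

Thus the $p$-th moment of $\pi_t(y)$ is at most $C_p(1+|y|)^p$.

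### 2.3 From the Mean Shift to the Dimension

This step combines the link between dimension and Gaussian denoising [18] with the idea of local entropy averages [6].

Fix an integer $L\ge1$, and put $t_*=2^{-L}$ and $\ell=L\ln2$. Given $\nu$ and $y$, draw $X$ from $\pi_1(y)$ and an independent standard normal vector $G$. Set

$$Y_t=(1-t)X+ty+\sqrt{t(1-t)}\,G.$$

For $t<1$, the density of $Y_t$ at $y'$ is

$$\gamma_{1-t}(y'-y)\,t^{-d/2}Z_t(y')/Z_1(y).\tag{4}$$

Define

$$\Psi(\nu,y)=\frac1\ell\int_{t_*}^1E\,D_t(Y_t)\,\frac{dt}t,\qquad\bar\Psi(\nu)=\int\Psi(\nu,y)\gamma_1(y)\,dy.$$

On the measures satisfying (2), the bound (3) shows that $|\Psi(\nu,y)|\le C_L(1+|y|)^4$ and that $\bar\Psi$ is continuous.

**Proposition 2** *For almost every $x$ with $\omega(x)<\omega_1$,*

$$\min_{\operatorname{Tan}(x)}\bar\Psi\le s_-(x)\le s_+(x)\le\max_{\operatorname{Tan}(x)}\bar\Psi.$$

**Proof** Let $X\sim\mu$, let $N_t$ be an independent Brownian motion, and put $Y_t=X+N_t$. Its conditional law given $Y_1=y$ is (4). In the reversed time $\tau=\ln(1/t)$ it is a diffusion [5], with space-time generator

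$$\mathcal L=-t\partial_t+t\nabla u\cdot\nabla+\tfrac t2\nabla\cdot\nabla,\qquad u=\ln Z_t.$$

The heat equation reads $\partial_tu=d/2t+\frac12\nabla\cdot\nabla u+\frac12|\nabla u|^2$. It gives $\mathcal Lu=(a_t^2-d)/2$ and $\mathcal L\nabla u=0$. Hence $\mathcal L(a_t^2)=-a_t^2+|\nabla M_t|^2$, and

$$J_t=\ln Z_t+\tfrac12a_t^2\qquad\text{satisfies}\qquad\mathcal LJ=-\tfrac12D_t.\tag{5}$$

The martingale part of $J_t(Y_t)$ has integrand $A_tM_t/\sqrt t$. At $Y_t$ we have

$$\operatorname{tr}A_t+a_t^2=E\big[\,|N_t|^2/t\ \big|\ Y_t\big],$$

so the drift and this integrand have moments bounded uniformly in $t$.

Put $t_j=t_*^{\,j}$, $\nu_j=\mu_{X,\sqrt{t_j}}$ and $\xi_j=N_{t_j}/\sqrt{t_j}$. The increments of $J_{t_j}(Y_{t_j})$ are bounded in mean square. By (5), the Markov property and rescaling, the $j$-th increment has conditional mean $-\frac\ell2\Psi(\nu_j,\xi_j)$, a quantity that depends only on $Y_{t_j}$. The strong law for martingale differences gives, almost surely,

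$$J_{t_n}(Y_{t_n})=-\frac\ell2\sum_{j<n}\Psi(\nu_j,\xi_j)+o(n).$$

Now condition on $X=x$, where $x$ is as in Proposition 1. The $\nu_j$ become deterministic and eventually satisfy (2). The $\xi_j$ form a stationary Gaussian autoregression. By the Hermite expansion, square integrable functions of $\xi_i$ and $\xi_j$ have correlation at most $e^{-\ell|i-j|/2}$ in absolute value. The strong law for such sequences lets us replace $\Psi(\nu_j,\xi_j)$ by $\bar\Psi(\nu_j)$ for all large $j$.

By (2) and (3), $J_{t_n}(Y_{t_n})$ differs from $\ln\mu(B(x,\sqrt{t_n}))$ by at most $C(1+|\xi_n|^2)=o(n)$. We divide by $\ln\sqrt{t_n}=-n\ell/2$ and use the continuity of $\bar\Psi$. Monotonicity in the radius covers the intermediate radii. ∎

### 2.4 Second Order Evaluation

Put $R=\ln(1/\lambda)$. We write $\tilde O(\lambda^p)$ for a quantity bounded by $C'\lambda^pR^{C'}$, where $C'$ depends on $d$ and $L$. We also write $\operatorname{Var}_tg=(|g|^2)_t-|g_t|^2$.

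The next lemma, proved in Appendix B, describes $\nu$ as a density $1+f$ carried by the graph of a function $g$.

**Lemma 1** *Let $\nu\in\mathcal C_k(\lambda)$, with $k\ge1$ and $\lambda>0$ small. There are a $k$-dimensional subspace $V$, a constant $c_0>0$, and Borel functions $f:V\to\mathbb R$ and $g:V\to V^\perp$, both bounded by $\tilde O(\lambda)$, such that the following hold for $t_*\le t\le1$.*

*(i) $g(0)=0$. If $|v|,|v'|\le R^2$ and $r=|v-v'|$, then*

$$|g(v)-g(v')|\le C\lambda r\big(1+|\ln r|+\ln(1+|v|)\big)+C\lambda^{10}.$$

*(ii) If $y=(v,u)\in V\times V^\perp$ and $|y|\le R$, then $Z_t(y)=c_0(2\pi t)^{k/2}K_t(u)(1+\tilde O(\lambda))$ and*

$$D_t(y)-k=\frac2t\operatorname{Var}_tg(v)-2|\nabla g_t(v)|^2-\big|t\nabla^2f_t(v)+u\cdot\nabla^2g_t(v)\big|^2+\tilde O(\lambda^3).$$

*(iii) If $|v|\le R/4$, then $\ t|\nabla f_t(v)|^2+|g_t(v)-g(v)|^2/t\le\lambda^2+\tilde O(\lambda^3)$.*

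**Proof of Theorem 1** For $k=0$, Appendix B shows that $\mathcal C_0(\lambda)$ contains only the point mass at the origin, for which $\bar\Psi=0$.

Let $k\ge1$ and $\nu\in\mathcal C_k(\lambda)$. Below, $o(\lambda^2)$ refers to $\lambda\to0$ with $L$ fixed, uniformly in $\nu$ and $t\in[t_*,1]$. The constants $C$ do not depend on $L$.

By (3), the event that $|y|>R$ or $|Y_t|>R$ contributes $o(\lambda^2)$ to $\bar\Psi(\nu)$. Off this event, (4) and (ii) show that the joint density of $(y,Y_t)$ is $1+\tilde O(\lambda)$ times the one for the uniform measure on $V$. For that measure the two components of $Y_t$ are independent, with laws $N(0,(2-t)I)$ on $V$ and $N(0,tI)$ on $V^\perp$.

Let $v_t$ have the first law, and put

$$\Theta(t)=\frac1tE\operatorname{Var}_tg(v_t),\qquad\phi(t)=E|\nabla g_t(v_t)|^2,\qquad\chi(t)=E|\nabla f_t(v_t)|^2.$$

A bounded solution $p_t$ of the heat equation satisfies $\frac d{dt}E|p_t(v_t)|^2=-E|\nabla p_t(v_t)|^2$. Therefore

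$$t\Theta(t)=\int_0^t\phi,\qquad\phi'=-E|\nabla^2g_t(v_t)|^2,\qquad\chi'=-E|\nabla^2f_t(v_t)|^2.$$

In particular $0\le\phi\le\Theta$ and $t\Theta'=\phi-\Theta$. Averaging (ii) gives

$$\begin{aligned}\ell(\bar\Psi(\nu)-k)&=\int_{t_*}^1\Big(\frac{2(\Theta-\phi)}t+\phi'+t\chi'\Big)dt+o(\lambda^2)\\&=(2\Theta-\phi)(t_*)-(2\Theta-\phi)(1)+\chi(1)-t_*\chi(t_*)-\int_{t_*}^1\chi\,dt+o(\lambda^2).\end{aligned}\tag{6}$$

By (i), $\Theta(1)\le C\lambda^2$. By (iii), $t\chi(t)\le\lambda^2+o(\lambda^2)$. So (6) yields

$$\ell(\bar\Psi(\nu)-k)\ge-(\ell+C)\lambda^2-o(\lambda^2).\tag{7}$$

For the upper bound we compare two bandwidths. Let $H\sim N(0,tI)$ on $V$ be independent of $v_t$. Splitting into variance and squared bias,

$$E|g(v_t+H)-g(v_t)|^2=t\Theta(t)+E|g_t(v_t)-g(v_t)|^2.\tag{8}$$

A variance is half the mean squared difference of two independent copies. Hence

$$E|g(U+H)-g(U)|^2=t\Theta(t/2),\tag{9}$$

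where $U$, given $H$, has law $N(-H/2,(2-t/4)I)$.

The laws of $(v_t,H)$ and $(U,H)$ have relative entropy $O(t)$, and so Hellinger distance $O(\sqrt t)$. By (i), the integrand in (8) and (9) has root mean square at most $C\lambda^2t(1+|\ln t|)^2+o(\lambda^2)$ under either law. The Cauchy–Schwarz inequality and (iii) now give

$$\Theta(t/2)-\Theta(t)\le(1+Ct^{1/4})\lambda^2+o(\lambda^2).\tag{10}$$

Summing over $L$ halvings, $\Theta(t_*)\le(L+C)\lambda^2+o(\lambda^2)$.

The function $t(\Theta-\phi)$ has derivative $-t\phi'\ge0$. Consequently

$$\Theta(t)-\Theta(2t)=\int_t^{2t}(\Theta-\phi)(r)\,\frac{dr}r\ge\tfrac12(\Theta-\phi)(t).$$

By (10), $(\Theta-\phi)(t_*)\le C\lambda^2+o(\lambda^2)$. Inserting both bounds in (6),

$$\ell(\bar\Psi(\nu)-k)\le(L+C)\lambda^2+o(\lambda^2).\tag{11}$$

Since $L/\ell=1/\ln2$, we choose first $L$ large and then $\omega_0\le\omega_1$ small. The theorem follows from (7), (11) and Propositions 1 and 2, with $\lambda=\omega(x)$, or with $\lambda\to0$ if $\omega(x)=0$. ∎

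## 3 Optimality of the Constants

### 3.1 Motivation

The proof separates two effects. Fluctuations of the density lower the dimension, and bending of the support raises it. To approach equality, an example must use only one effect and keep the response nearly constant over positions and scales. High dimension leaves room to do this.

**Theorem 2** *Let $\delta>0$.*

*(a) There is $k$ such that, for arbitrarily small $\lambda>0$, some probability measure on $\mathbb R^k$ has $\omega\le\lambda$ and $s_+\le k-(1-\delta)\lambda^2$ almost everywhere.*

*(b) For every $k\ge1$ there is $d$ such that, for arbitrarily small $\lambda>0$, some probability measure on $\mathbb R^d$ has $\omega\le\lambda$ and $s_-\ge k+(1/\ln2-\delta)\lambda^2$ almost everywhere.*

*In both cases the local dimensions tend to $k$ as $\lambda\to0$.*

The first example is a Riesz product, whose dimension is computed in the classical way [13]. The second is a matrix version, in the spirit of Kahane's quasi-helices [8].

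### 3.2 Lacunary Products

Let $b\ge8$ be an integer. Let $\Omega$ be a trigonometric polynomial on $\mathbb R^p$ with mean zero and degree at most $b/8$ in each variable. We consider two cases: $\Omega$ is real valued, or $p=1$ and $\Omega$ takes skew-symmetric matrix values with $\Omega^2=-mI$. Put

$$\Omega^{(j)}(x)=\Omega(b^jx),\qquad F_j=I+\varepsilon\Omega^{(j)},\qquad Q_n=F_0F_1\cdots F_{n-1}.$$

Throughout this section $\varepsilon$ is chosen last. Constants in estimates involving $\varepsilon$ may depend on all earlier choices.

**Lemma 2** *For small $\varepsilon$, $Q_n$ converges to a distribution $Q$. Let $b^{-n}\le r\le b^{1-n}$, or let $n=0$ and $r\ge1$. Then $Q(x+ru)=Q_n(x)U(u)H(u)$, where, uniformly in $x,n,r$,*

$$U(u)=I+\varepsilon\sum_{j<n}\big[\Omega^{(j)}(x+ru)-\Omega^{(j)}(x)\big]+O\big(\varepsilon^2(1+|u|)^3\big),$$

$$H(u)=I+\varepsilon\sum_{j\ge n}\Omega^{(j)}(x+ru)+\operatorname{div}O(\varepsilon^2).$$

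*The first expansion may be differentiated once. Also, $H-I$ is the divergence of a continuous field of size $O(\varepsilon)$.*

**Proof** Expand $H(u)=\prod_{j\ge n}F_j(x+ru)$ into exponentials. The terms with largest index $j$ have frequencies of size at least $b^{j-n}/2$. Those of order at least two in $\varepsilon$ have coefficients of total size at most $C\varepsilon((1+C\varepsilon)^{j-n}-1)$. Dividing by the frequency and summing over $j$ proves the convergence and the claims about $H$.

The factor $U(u)=Q_n(x)^{-1}Q_n(x+ru)$ is the ordered product, over $j<n$, of

$$I+\varepsilon\,T_j^{-1}F_j(x)^{-1}\big[\Omega^{(j)}(x+ru)-\Omega^{(j)}(x)\big]T_j,\qquad T_j=F_{j+1}(x)\cdots F_{n-1}(x).$$

The bracket is $O(\min(1,b^{j-n}|u|))$ and its derivative is $O(b^{j-n})$. In the scalar case $T_j$ cancels. In the matrix case it is a multiple of an orthogonal matrix within $C(n-j)\varepsilon$ of $I$. All partial products are thus at most $C(2+|u|)^{C\varepsilon}$, and multiplying out gives the expansion. ∎

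### 3.3 Dimension Below an Integer

In the scalar case $Q$ is a positive periodic measure $\rho$. Put

$$\psi(t)=\sqrt t\,\sup|\nabla\Omega_t|,\qquad\Sigma(t)=\sum_{j\in\mathbb Z}\psi(tb^{2j}).$$

Here $\psi(t)=O(\min(t^{1/2},t^{-1/2}))$. Testing Lemma 2 against $\gamma_1(u)$ and $u\gamma_1(u)$ gives

$$a_t(x)\le\varepsilon\Sigma(t)+O(\varepsilon^2)\qquad\text{for all }x\in\mathbb R^p,\ t>0.\tag{12}$$

Testing against bump functions shows that $\rho(B(x,b^{-n}))$ is comparable to $b^{-np}Q_n(x)$.

If $P_j$ are trigonometric polynomials of degree less than $b/2$, the mean of $\prod_jP_j(b^jx)$ is the product of their means. Under $\rho$, normalized on a period, the variables $\varepsilon\Omega^{(j)}-\frac12(\varepsilon\Omega^{(j)})^2$ are therefore uncorrelated. Their mean is $\frac12\varepsilon^2\|\Omega\|^2+O(\varepsilon^3)$, where $\|\Omega\|^2$ is the mean of $\Omega^2$. They differ from $\ln F_j$ by $O(\varepsilon^3)$. The strong law gives, almost everywhere,

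$$s_\pm=p-\frac{\varepsilon^2\|\Omega\|^2}{2\ln b}+O(\varepsilon^3).\tag{13}$$

To obtain a probability measure $\mu$, we multiply $\rho$ by the $N(0,\sigma^2I)$ density and normalize. Completing the square gives

$$M^\mu_t(x)=-\frac{tx}{\sigma^2+t}+M^\rho_{\alpha t}(\alpha x),\qquad\alpha=\frac{\sigma^2}{\sigma^2+t}.\tag{14}$$

The local dimensions are unchanged, and $\omega^\mu\le\sup_{t,x}a^\rho_t(x)$.

**Proof of Theorem 2(a)** Take the product of $m$ copies of $\rho$, the $i$-th dilated by $b^{i/m}$, and apply (14) to it. Here $k=mp$. Squared responses add over a product, and so do the dimension deficits in (13).

The function $\Sigma$ is continuous and periodic in $\ln t$. For large $m$, the sum of its $m$ squared dilates is thus uniformly close, in ratio, to

$$\frac m{2\ln b}\int_1^{b^2}\Sigma(t)^2\,\frac{dt}t.$$

The integral tends to $\int_0^\infty\psi^2\,dt/t$ as $b\to\infty$. By (12) and (13), it suffices to find $\Omega$ for which

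$$\int_0^\infty\sup|\nabla\Omega_t|^2\,dt\le(1+\delta/2)\|\Omega\|^2.\tag{15}$$

Fix a small $\kappa>0$. Let $\zeta_2$ be smooth, with values in $[0,1]$, supported in $[-\kappa,\kappa]$ and equal to $1$ near $0$. Let $\zeta_1$ be smooth and odd, equal to the identity near $0$, with $|\zeta_1'|\le1$ and $\sup|\zeta_1|\sup|\zeta_2'|\le\kappa$. Put

$$\Omega(x)=\sqrt p\,\zeta_1(m_1)\zeta_2(m_2),\qquad m_l=\frac1p\sum_{i=1}^p\cos(lx_i).$$

Shifting every coordinate by $\pi$ changes the sign of $\Omega$, so its mean is zero. Also $\|\Omega\|^2\to1/2$ as $p\to\infty$. We have

$$\sqrt p\,\partial_i\Omega=-\zeta_1'\zeta_2\sin x_i-2\zeta_1\zeta_2'\sin2x_i.$$

When $N(0,tI)$ noise is added to $x$, the variable $m_l$ has mean $e^{-l^2t/2}m_l(x)$ and variance at most $1/p$. Hence, uniformly in $x$ and $i$ as $p\to\infty$,

$$\big|\sqrt p\,\partial_i\Omega_t(x)+\vartheta e^{-t/2}\sin x_i\big|\le2\kappa+o(1).$$

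Here $\vartheta$ does not depend on $i$, satisfies $|\vartheta|\le1$, and vanishes unless $|m_2(x)|\le\kappa e^{2t}$. The average of $\sin^2x_i$ is $(1-m_2(x))/2$, so

$$\sup|\nabla\Omega_t|\le e^{-t/2}\sqrt{(1+\kappa e^{2t})/2}+2\kappa+o(1).$$

Moreover, $\partial_i\Omega$ is bounded by $3/\sqrt p$ and has mean zero in $x_i$. This gives $\sup|\nabla\Omega_t|\le Ce^{-t/2}$ with an absolute constant. By dominated convergence, the integral in (15) has upper limit at most $1/2$ as $p\to\infty$ and then $\kappa\to0$.

Finally, replace $\Omega$ by a Fejér mean of high degree. This does not increase the left side of (15), and it changes the right side arbitrarily little. ∎

### 3.4 Dimension Above an Integer

**Proof of Theorem 2(b)** It suffices to treat $k=1$, since we can take a product with a standard normal on $\mathbb R^{k-1}$.

Fix a small $\kappa$ and then a large $b$. Put $n_1=\lceil\kappa^{-2}\rceil$ and $n_{i+1}=\lceil e^\kappa n_i\rceil$, and let $n_m$ be the last term not exceeding $b/8$. For large $b$,

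$$(1-2\kappa)\frac{\ln b}\kappa\le m\le\frac{\ln b}\kappa,$$

and the numbers $\ln(n_ib^j)$ are $\kappa$-separated.

For suitable $d$ there are anticommuting, skew-symmetric, orthogonal $d\times d$ matrices $E_1,\dots,E_{2m}$, namely generators of a Clifford algebra. For a unit vector $e$, the vectors $e,E_1e,\dots,E_{2m}e$ are orthonormal. Put

$$\Omega(x)=\sum_{i=1}^m\big(\cos(n_ix)E_{2i-1}+\sin(n_ix)E_{2i}\big).$$

Then $\Omega^2=-mI$. Thus $Q_n$ is $q^n$ times an orthogonal matrix, where $q=\sqrt{1+m\varepsilon^2}$.

Let $\Gamma$ be a primitive of $Qe$. Lemma 2 and an integration by parts give

$$\Gamma(x+ru)-\Gamma(x)=rQ_n(x)\big[ue+\varepsilon G(u)+O(\varepsilon^2(1+|u|)^4)\big].\tag{16}$$

Here $G(u)\perp e$ and $|G(u)|\le C(1+|u|)^2$. Up to a term linear in $u$, $G(u)$ equals $\sum_{j\ge0}\int_0^u\Omega^{(j)}(x+ru')e\,du'$.

Taking $u=1$ shows that $|\Gamma(x)-\Gamma(x')|$ is comparable to $|x-x'|^{1/s}$ on $[0,1]$, uniformly in small $\varepsilon$, where $1/s=1-\ln q/\ln b$. The image $\mu$ of the uniform law on $[0,1]$ therefore has local dimension

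$$s=1+\frac{m\varepsilon^2}{2\ln b}+O(\varepsilon^4)\ge1+\frac{1-2\kappa}{2\kappa}\,\varepsilon^2+O(\varepsilon^4).\tag{17}$$

Fix $x\in(0,1)$. Every small bandwidth can be written as $h=rq^n$ with $b^{-n}\le r\le b^{1-n}$. For $|u|\le\varepsilon^{-1/10}$, the bracket in (16) has squared length $u^2+O(\varepsilon^2(1+|u|)^5)$. On the rest of the curve its squared length is at least $c|u|$. Hence

$$a_{h^2}(\Gamma(x))=\varepsilon\Big|\int G\gamma_1\Big|+O(\varepsilon^2).$$

The frequency $n_ib^j$ contributes to this integral a vector in the span of $E_{2i-1}e$ and $E_{2i}e$. Its length is $\psi(r^2n_i^2b^{2j})$, where now

$$\psi(t)=\frac{1-e^{-t/2}}{\sqrt t}\le\min(t^{1/2},t^{-1/2}),\qquad\int_0^\infty\psi(t)^2\,\frac{dt}t=\ln2.$$

Different indices $i$ give orthogonal vectors. The cross terms with equal $i$ and different $j$ total at most $Cm/b$. Since $\psi^2$ has bounded variation and its arguments are $2\kappa$-separated in logarithm, the squares total at most $\ln2/(2\kappa)+C$. These constants are absolute. For large $b$ we obtain

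$$\omega^2\le\Big(\frac{\ln2}{2\kappa}+C\Big)\varepsilon^2+O(\varepsilon^3).$$

Comparison with (17), for small $\kappa$, completes the proof. ∎

## 4 Consequences for Scale Selection

Fix $h_{\max}>\sigma$, and let the rule of [3] search over $0<h\le h_{\max}$. Call a sequence of distributions $\mu_n$ on $\mathbb R^d$ *$\Delta$-deficient* if it converges weakly to $N(0,\sigma^2I)$ and $d-2\Delta\le s_-\le d-\Delta$ holds $\mu_n$-almost everywhere. At any fixed resolution such data eventually look normal.

**Theorem 3** *Let $0<\delta<1$, and let $\Delta>0$ be small enough in terms of $d$ and $\delta$.*

*(a) Take any $\Delta$-deficient sequence and any $h_0\in(0,h_{\max})$. For large $n$ and $\mu_n$-almost every $x$ with $|x|\le(2-\delta)\sigma\sqrt\Delta$, some bandwidth below $h_0$ gives a larger response than every bandwidth in $[h_0,h_{\max}]$.*

*(b) There is a $\Delta$-deficient sequence for which the selected bandwidth converges to $\sigma$ at every $x$ with $|x|\ge C\sigma\sqrt\Delta$. The constant $C$ is absolute.*

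**Proof** Weak convergence implies that the response converges to (1), uniformly for bounded $x$ and $h\in[h_0,h_{\max}]$.

In (a), the limit is at most $(1-\delta/2)\sqrt\Delta$. Corollary 1 gives $\omega(x)\ge(1-\delta/4)\sqrt\Delta$, which proves the claim.

For (b), take the measure $\rho$ of Section 3.3 with $p=1$, $\Omega=\cos$ and $b=8$. Choose $\varepsilon$ so that the main term of the deficit in (13) is $3\Delta/2$. Contract $\rho$ by the factor $n$, take its product with Lebesgue measure on $\mathbb R^{d-1}$, multiply by the normal density, and normalize. This gives a $\Delta$-deficient sequence.

By (12) and (14), its response exceeds (1) by at most $C_1\sqrt\Delta$ at every point and bandwidth, with $C_1$ absolute. If $|x|\ge8C_1\sigma\sqrt\Delta$, the response for $h\le\sigma/8$ is at most $|x|/4\sigma$, half the height of the peak. Uniform convergence on $[\sigma/8,h_{\max}]$ finishes the proof. ∎

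## 5 Discussion

A non-integer dimension puts a floor under the fine scale maxima of the normalized mean shift. A peak below this floor cannot be found by maximization unless a minimum bandwidth is imposed. For small deviations from an integer, a unit of squared response can lower the dimension by at most about $1$, or raise it by at most about $1/\ln2$.

The results concern the normal kernel and the large sample limit, as does Theorem 1 of [3]. The threshold $\omega_0$ and the constant $c_d$ come from a compactness argument and are not explicit. We do not know whether they can be taken independent of $d$. The coefficients $1$ and $\ln2$ are optimal among those valid for all $d$, but we have not determined the best coefficients in a fixed low dimension.

## APPENDIX

### A. Proof of Proposition 1

The shifting of base points and the first exit argument below are due to Preiss [15]. We give them in full because our topology also controls the tails.

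**Compactness.** For $r\ge1$ we have $\int_{|y|>r}w\,d\nu\le Cr^{-d-2}W_\nu(0,r)$. By Prokhorov's theorem, a sequence $\nu_i$ is relatively compact if

$$W_{\nu_i}(0,r)\le Cr^{d+1}\quad\text{for }1\le r<\Lambda_i,\qquad\Lambda_i\to\infty.\tag{A.1}$$

Since $W_\nu(0,2r)=W_\nu(0,r)W_{\nu_{0,r}}(0,2)$, it follows from (2) that (A.1) holds when all $(\nu_i)_{0,r}$, $1\le r<\Lambda_i$, are within $\eta$ of $\mathcal F_k$.

**Tangent measures.** For almost every $x$, the closed set $\operatorname{Tan}(x)$ has two properties. They also hold for measures in $\mathcal M$ in place of $\mu$.

1. It meets the compact set $\mathcal K=\{\nu:W_\nu(0,r)\le r^{d+1}\text{ for all }r\ge1\}$.
2. It is *invariant*: with $\nu$, it contains $\nu_{y,r}$ for all $y\in\operatorname{spt}\nu\cup\{0\}$ and $r>0$.

For the first property, differentiation of measures gives $W_\mu(x,r)/r^{d+1}\to\infty$ as $r\to0$, for almost every $x$. Let $r_i$ maximize this ratio on $[1/i,1]$. Then $r_i\to0$, and (A.1) applies to $\mu_{x,r_i}$ with $C=1$.

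For the second, dilation invariance follows from continuity. For $U$ in a countable base of $\mathcal M$ and $m\ge1$, consider the closed set

$$F_{U,m}=\{z:\mu_{z,r}\notin U\text{ for all }r<1/m\}.$$

Almost every $x$ is a density point of each such set that contains it. Suppose that $\mu_{x,r_i}\to\nu$ and $y\in\operatorname{spt}\nu$, but $\nu_{y,1}\notin\operatorname{Tan}(x)$. Then $x\in F_{U,m}$ for some $m$ and some $U\ni\nu_{y,1}$. By density there are $z_i\in F_{U,m}$ with $(z_i-x)/r_i\to y$. But then $\mu_{z_i,r_i}\to\nu_{y,1}\in U$, a contradiction.

**Lemma 3** *Let $\mathcal T\subset\mathcal M$ be nonempty, closed and invariant, with $M_1(0)=0$ for each of its elements. Let $k$ be the least dimension of the affine hull of the support of an element. Then every element attaining $k$ lies in $\mathcal F_k$.*

**Proof** Let $\nu$ attain $k$, with affine hull $V$. By invariance, $\nabla Z_t=0$ on $\operatorname{spt}\nu$ for all $t$.

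Suppose that the analytic function $Z_1|_V$ is not constant. Take the least positive order at which one of its derivatives is nonzero somewhere on $\operatorname{spt}\nu$. This order is at least two. Thus some derivative $p$ of $Z_1|_V$ vanishes on $\operatorname{spt}\nu$, while $\nabla p\ne0$ on a nonempty relatively open part of $\operatorname{spt}\nu$. At some point $y$ of this part, $\nu$ has a tangent measure. That measure belongs to $\mathcal T$ and is carried by the subspace of $V-y$ orthogonal to $\nabla p(y)$. This contradicts minimality.

So $Z_1|_V$ is constant. Gaussian convolution is injective on tempered distributions, hence $\nu$ is uniform on $V$. Finally, $M_1(0)=0$ gives $0\in V$. ∎

**The first exit argument.** Suppose the first assertion of Proposition 1 fails. Then there are measures $\mu_n$ and points $x_n$, with properties 1 and 2 and $\omega(x_n)\to0$, such that for every $k$ the path $r\mapsto(\mu_n)_{x_n,r}$ leaves the $\eta$-neighborhood of $\mathcal F_k$ at arbitrarily small $r$.

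Pass to a subsequence along which $\mathcal T_n=\operatorname{Tan}(x_n)$ has a Kuratowski limit $\mathcal T$. This is possible in any separable metric space. It means that each element of $\mathcal T$ is a limit of elements of $\mathcal T_n$, and that all cluster points of such sequences lie in $\mathcal T$. The set $\mathcal T$ meets $\mathcal K$ and satisfies the hypotheses of Lemma 3. With the $k$ of that lemma, choose $\sigma\in\mathcal T\cap\mathcal F_k$ and $\sigma_n\in\mathcal T_n$ with $\sigma_n\to\sigma$.

For fixed large $n$, take $r_i'\to0$ along which the path tends to $\sigma_n$. Let $r_i$ be the largest radius below $r_i'$ at which its distance from $\mathcal F_k$ equals $\eta$. Along a subsequence, $r_i'/r_i\to\Lambda_n\in[1,\infty]$ and $(\mu_n)_{x_n,r_i}\to\nu_n\in\mathcal T_n$. The latter convergence follows from continuity if $\Lambda_n<\infty$, and from (A.1) otherwise.

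The measure $\nu_n$ is at distance $\eta$ from $\mathcal F_k$, and $(\nu_n)_{0,r}$ is within $\eta$ of $\mathcal F_k$ for $1\le r<\Lambda_n$. If $\Lambda_n<\infty$, then $\nu_n=(\sigma_n)_{0,1/\Lambda_n}$. Since $\sigma$ is dilation invariant, this forces $\Lambda_n\to\infty$. By (A.1) we obtain $\nu\in\mathcal T$ with

$$\operatorname{dist}(\nu,\mathcal F_k)=\eta,\qquad\operatorname{dist}(\nu_{0,r},\mathcal F_k)\le\eta\quad(r\ge1).$$

Let $\nu^\infty$ be a limit of $\nu_{0,r}$ along a sequence $r\to\infty$. For $y,y'\in\operatorname{spt}\nu$,

$$0=r\big[M_1^{\nu_{0,r}}(y/r)-M_1^{\nu_{0,r}}(y'/r)\big]\longrightarrow\nabla M_1^{\nu^\infty}(0)(y-y').$$

On $\mathcal F_k$ the matrix $-\nabla M_1(0)$ is a projection of rank $d-k$. For small $\eta$ the matrix above therefore has rank at least $d-k$. So $\operatorname{spt}\nu$ lies in a $k$-plane, and Lemma 3 gives $\nu\in\mathcal F_k$, a contradiction.

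The remaining assertions follow from (A.1), (2) and invariance. ∎

### B. Proof of Lemma 1

**Approximating planes.** Fix a small $\theta=\theta(d)$. If $\eta$ is small enough, then for $\nu\in\mathcal C_k(\lambda)$, $y\in\operatorname{spt}\nu$ and $r>0$ there is a $k$-plane $\Pi_{y,r}$ through $y$ such that

$$\operatorname{spt}\nu\cap B(y,r)\text{ is within }\theta r\text{ of }\Pi_{y,r},\qquad\Pi_{y,r}\cap B(y,r)\text{ is within }\theta r\text{ of }\operatorname{spt}\nu.\tag{B.1}$$

Indeed, as $\eta\to0$ the rescaled measures converge along subsequences to some $\sigma\in\mathcal F_k$, which gives the second inclusion. A limit $z$ of their support points has $\sigma_{z,1}\in\mathcal F_k$, so $z\in\operatorname{spt}\sigma$, which gives the first. For $k=0$, (B.1) forces $\nu$ to be a point mass. From now on $k\ge1$.

Let $\beta(y,r)$ be the least number such that $\operatorname{spt}\nu\cap B(y,r)$ is within $\beta(y,r)r$ of a $k$-plane through $y$. Let $\beta\le\theta$ be its supremum over $y\in\operatorname{spt}\nu$ and $r>0$. Let $V$ be an optimal plane for $B(0,1)$, and let $P,P^\perp$ be the projections on $V,V^\perp$.

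By (B.1), $B(y,r)$ contains $k$ support points $z_i$ for which the vectors $2(z_i-y)/r$ are nearly orthonormal. The optimal planes of two nested balls of comparable radii therefore make an angle at most $C\beta$. Likewise $\Pi_{y,r}$ makes an angle at most $C\theta$ with the optimal plane. Following a chain of such balls, we get for $z,z'\in\operatorname{spt}\nu$ and $r=|z-z'|$

$$|P^\perp(z-z')|\le C\beta r\big(1+|\ln r|+\ln(1+|z|)\big).\tag{B.2}$$

**The bound $\beta\le C\lambda$.** We expand the mean shift at a bandwidth much larger than the ball, an idea used in [9, 16]. By (B.2), $|P^\perp z|\le C\beta(1+|z|)^2$ on the support. The tensors $P^\perp A_1$ and $P^\perp\nabla A_1$ are second and third central moments of $\pi_1$ with one factor $P^\perp z$. By (3), they are at most $C\beta$ on $B(0,1)$.

For $z\in\operatorname{spt}\nu$ with $|z|\le r\le1$, we have $|M_1(z)-M_1(0)|\le2\lambda$. Taylor's formula gives

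$$|P^\perp(I-A_1(0))z|\le2\lambda+C\beta r^2.$$

The linear map on the left is within $1/2$ of $P^\perp$, so its kernel is a $k$-plane. Using this plane, $\beta(0,r)\le4\lambda/r+C\beta r$. The same estimate applies after any rescaling about a support point. Choosing $Cr=1/2$ gives $\beta\le C\lambda$.

**The projected support has no holes.** For each $v\in V$ with $|v|\le R^3$ there is $z(v)\in\operatorname{spt}\nu$ with

$$|Pz(v)-v|\le\lambda^{10},\qquad|z(v)|\le4|v|.\tag{B.3}$$

To see this, start from $z_0=0$ and put $r_j=|v-Pz_j|$. As long as $r_j>\lambda^{10}$, the plane $\Pi_{z_j,r_j}$ makes an angle at most $C\theta+C\lambda R\le1/4$ with $V$. By (B.1) there is a support point $z_{j+1}$ with $|z_{j+1}-z_j|\le2r_j$ and $r_{j+1}\le r_j/2$. This proves (B.3). Taking the lexicographically least admissible point makes $z(v)$ Borel.

Define $g(v)=P^\perp z(v)$ for $|v|\le R^2$, and $g=0$ elsewhere. Put $S=\operatorname{spt}\nu\cap B(0,R^4)$. By (B.2),

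$$|P^\perp(z-z')|\le\tilde O(\lambda)|P(z-z')|+\lambda^{10}\qquad(z,z'\in S).\tag{B.4}$$

Now (B.2)–(B.4) give (i) and $g=\tilde O(\lambda)$.

**The projected measure is nearly uniform.** Let $\rho_t$ be the projection of $\nu|_S$ on $V$, convolved with $\gamma_t$. Take $\lambda^8\le t\le1$ and a support point $y$ with $|y|\le4R^3$. By (2),

$$\nu(B(y,r\sqrt t))\le Cr^{d+2}\,\nu(B(y,\sqrt t))\qquad(r\ge1).\tag{B.5}$$

For support points with $|z-y|\le R\sqrt t$, (B.4) shows that $K_t(y-z)$ and $K_t(Py-Pz)$ have ratio $1+\tilde O(\lambda^2)$. By (B.4) and (B.5), the other points contribute a relative amount $O(e^{-cR^2})$ to both kernel integrals and their normalized first moments. Hence

$$t\nabla\ln\rho_t(Py)=PM_t(y)+\sqrt t\,\tilde O(\lambda^2).$$

The same two bounds give $t|\nabla^2\ln\rho_t|\le C$ within distance $\sqrt t$ of $Py$. With (B.3) we conclude that

$$|\nabla\ln\rho_t(v)|\le2\lambda/\sqrt t\qquad(|v|\le R^3).\tag{B.6}$$

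Since $\rho_{2t}=\rho_t*\gamma_t$, it follows that $\rho_{2t}=(1+O(\lambda))\rho_t$ on $|v|\le R^2$. The region outside $B(0,R^3)$ is negligible here: its Gaussian weight is $O(e^{-cR^6})$, while $\rho_t\le\lambda^{-C}$ everywhere and, by (B.5), $\rho_t(v)\ge\lambda^C$.

Choose a power of two $t'\in[\lambda^8,2\lambda^8]$ and put $c_0=\rho_1(0)$. After $O(R)$ doublings and one more use of (B.6), we find that

$$f=\rho_{t'}/c_0-1=\tilde O(\lambda)\qquad\text{on }|v|\le R^2.$$

Set $f=0$ elsewhere.

**Replacement by a graph.** Let $\nu'$ be the image of $c_0(1+f)\,dv$ under $v\mapsto v+g(v)$. Its part over $|v|\le R^2$ arises from $\nu|_S$ by sending $z$ to $v=Pz+\sqrt{t'}G$, with $G$ standard normal on $V$, and then to $v+g(v)$. When $|G|\le R^2$ and $|v|\le R^2$, (B.3) and (B.4) show that this moves $z$ by $\tilde O(\lambda^4)$.

Let $|y|\le R$ and $t_*\le t\le1$. All remaining parts of $\nu$ and $\nu'$ contribute $O(e^{-cR^4})$ to $Z_t(y)$ and its first two derivatives, whereas $Z_t(y)\ge e^{-C_LR^2}$. So $\ln Z_t$ and its first two derivatives agree for $\nu$ and $\nu'$ up to $\tilde O(\lambda^4)$.

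For $\nu'$ and $y=(v,u)$ we have exactly

$$Z_t(y)=c_0(2\pi t)^{k/2}K_t(u)\Big[(1+f)\exp\Big(\frac{u\cdot g}t-\frac{|g|^2}{2t}\Big)\Big]_t(v).$$

The logarithm of the last factor is $f_t+u\cdot g_t/t+\tilde O(\lambda^2)$, and this expansion may be differentiated twice. This gives the first claim of (ii), and also

$$M_t(y)=\big(t\nabla f_t+\nabla(u\cdot g_t),\ g_t-u\big)+\tilde O(\lambda^2),$$

with the gradients taken in $v$. Evaluating at $y=z(v)$, where $a_t\le\lambda$ and $u=g(v)=\tilde O(\lambda)$, gives (iii).

The $V\times V$ block of $\nabla M_t$ is $t\nabla^2f_t+u\cdot\nabla^2g_t+\tilde O(\lambda^2)$. The two mixed blocks are $\nabla g_t+\tilde O(\lambda^2)$ and its transpose. The remaining block is $-I+A^\perp$, where $tA^\perp$ is the covariance of the normal component under $\pi_t(y)$. Thus

$$A^\perp=\tilde O(\lambda^2),\qquad\operatorname{tr}A^\perp=\operatorname{Var}_tg(v)/t+\tilde O(\lambda^3).$$

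Adding the squared norms of the four blocks gives the formula for $D_t$ in (ii). ∎
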